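\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\veps}{\boldsymbol{\varepsilon}}
\newcommand{\thr}{\operatorname{MSE}_{\mathrm{thr}}}
\newcommand{\aff}{\operatorname{MSE}_{\mathrm{aff}}}
\newcommand{\Lap}{\operatorname{Lap}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Limits of Personalizing Privacy Budgets: A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A learner who estimates a mean from agents with different privacy budgets can weight each record individually, or can drop the most demanding agents and apply one budget to the rest. Cyffers and Ziani proved that, with $n$ agents and $m$ distinct budgets, the second option loses at most a factor $\min\{(1+\log_2 n)^2,m^2\}$ in mean-squared error, and that this order is tight. Their upper bound rests on the characterization of the optimal weights obtained in earlier work. We give a self-contained proof of a few lines that uses no property of the optimal weights. It consists of one application of the Cauchy--Schwarz inequality and the pigeonhole principle. The same argument recovers their factors $2$ for public and private data and $4$ for two privacy levels. As a complement, we determine the exact worst-case factor for any prescribed number of agents at each level.
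\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} limits the influence of each record on a released statistic through a budget $\eps$. Smaller budgets call for more noise. When agents ask for different budgets, there are two natural ways to estimate the mean of their data. An \emph{affine estimator} adds noise to a weighted average, so that a demanding agent can be protected by a small weight. A \emph{threshold estimator} keeps the agents whose budget is at least some $\eps$ and runs the ordinary $\eps$-DP mean on their records.

Cyffers and Ziani \cite{CZ} measured the gap between the two approaches. Write $\aff$ and $\thr$ for the best risk in each family. Their main theorem states that, for $n$ agents with $m$ distinct budgets,
\begin{equation}\label{eq:main}
\frac{\thr}{\aff}\le \min\bigl\{(1+\log_2 n)^2,\ m^2\bigr\}.
\end{equation}
They match it with instances where $n=2^m-1$ and the ratio is at least $m^2/5$.

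Their proof of \eqref{eq:main} starts from the solution of the optimization problem defining $\aff$: the best weights are proportional to the budgets clipped at a common value. We show that this problem need not be solved. Call a set of agents \emph{small} if it has no more members than the threshold at its largest budget would retain. If an affine estimator puts total weight $W$ on a small set, that set alone forces a risk of at least $W^2\thr$. The agents can be split into $m$ small sets, and also into $1+\lfloor\log_2 n\rfloor$ small sets. Since the weights sum to one, \eqref{eq:main} follows.

\paragraph{Summary of contributions}
Theorems 1--4 are numbered as in \cite{CZ}.
\begin{itemize}
\item \textbf{Public data and two privacy levels (Sections \ref{sec:public} and \ref{sec:two}).} The factors $2$ and $4$ both follow from the inequality for small sets (Lemma~\ref{lem:small}), with no formula for the optimal risk and no split into parameter regimes.
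\item \textbf{Arbitrary privacy levels (Section \ref{sec:general}).} Our main contribution is the proof of \eqref{eq:main}. All of it is contained in Lemma~\ref{lem:small} and the paragraph proving Theorem~\ref{thm:upper}. We also prove the matching lower bound.
\item \textbf{The exact factor (Section \ref{sec:general} and Appendix \ref{app:exact}).} A separate short argument gives the worst-case ratio for all group sizes. In particular, the factors $4$ and $m^2$ cannot be lowered.
\end{itemize}

\paragraph{Related Work}
Heterogeneous budgets were studied in \cite{GR,JYC,AGK}, and discarding the agents below a threshold appears as a baseline in \cite{JYC}. Optimal weights for mean estimation are analyzed in \cite{CEGPZ,FMMO,CMC}. Cummings et al.\ obtain their clipped form from the Karush--Kuhn--Tucker conditions \cite[Theorem 2]{CEGPZ}. Chaudhuri, Miagkov and Courtade obtain it from an exchange argument, strict quasi-convexity and a recursion \cite[Lemmas 1--4]{CMC}.

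The closest work is \cite{CZ}, which contains the only earlier proof of \eqref{eq:main} that we know. That proof imports the optimality of clipped weights. It then selects the threshold maximizing the product of a clipped budget and its rank. It compares this product with the sum of all clipped budgets, once by a harmonic sum and once by pigeonhole over the levels, and transfers the comparison to each term of the risk. We keep the idea of a pigeonhole over the levels, and our lower bound uses a rescaling of their instance.

Blocks of doubling length are a classical device, familiar from Cauchy's condensation test. Geometric grouping is also used to compare single-price revenue with total value in auctions \cite{GHW}, and to round personalized budgets \cite{DG}. When the budgets are distinct and listed in decreasing order, our small sets are the Schreier sets, defined by $|B|\le\min B$ \cite{Schreier}. The step we add is Lemma~\ref{lem:small}, which applies to arbitrary weights and reduces both halves of \eqref{eq:main} to counting the parts of a partition.

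\section{Preliminaries for Differentially Private Mean Estimation}

A dataset $D=(x_1,\dots,x_n)$ holds one record for each agent $i\in[n]$. The vector of positive budgets $\veps=(\eps^{(1)},\dots,\eps^{(n)})$ is fixed and public.

\begin{definition}[Heterogeneous differential privacy \cite{GR,JYC}]
A mechanism $\M$ is $\veps$-DP if $\mathbb{P}(\M(D)\in S)\le e^{\eps^{(i)}}\,\mathbb{P}(\M(D')\in S)$ for every agent $i$, every measurable $S$, and all $D,D'$ that agree outside coordinate $i$.
\end{definition}

The Laplace distribution $\Lap(\eta)$ has density $e^{-|z|/\eta}/(2\eta)$ and variance $2\eta^2$. A shift by $t$ changes this density by a factor of at most $e^{|t|/\eta}$. Adding $\Lap(\eta)$ to a statistic is therefore $\veps$-DP if each record $i$ can move the statistic by at most $\eta\eps^{(i)}$.

\section{Model}

We work in the model of \cite{CZ}. The budgets take $m$ distinct values $\eps_1<\dots<\eps_m$, and the $n_j\ge1$ agents with budget $\eps_j$ form the $j$-th \emph{level}. Budgets are finite except in Section~\ref{sec:public}. For $\eps>0$, let
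\[
n_\eps:=\bigl|\{i\in[n]:\eps^{(i)}\ge\eps\}\bigr|.
\]

\subsection{Mean estimation problem}

The records are independent draws from an unknown distribution $\mathcal P$ on $[-1/2,1/2]$ with mean $\mu_{\mathcal P}$. The \emph{risk} of an estimator $\hat\mu$ is $\sup_{\mathcal P}\mathbb E[(\hat\mu-\mu_{\mathcal P})^2]$. The variance of $\mathcal P$ is at most $1/4$, with equality for the uniform distribution on $\{-1/2,1/2\}$.

\subsection{Best affine estimator}

For a vector $w\in[0,\infty)^n$ and a set $B\subseteq[n]$, put
\[
w(B):=\sum_{i\in B}w_i,\qquad
\eta(w):=\max_{i\in[n]}\frac{w_i}{\eps^{(i)}},\qquad
R(w):=\frac14\sum_{i=1}^n w_i^2+2\eta(w)^2 .
\]
When the weights sum to one, the estimator $\sum_i w_ix_i+\Lap(\eta(w))$ is unbiased, is $\veps$-DP, and has risk $R(w)$. The best affine risk is
\begin{equation}\label{eq:aff}
\aff:=\inf\bigl\{R(w): w\in[0,\infty)^n,\ w([n])=1\bigr\}.
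\end{equation}

\subsection{Unique-threshold estimator}

Given $\eps$ with $n_\eps\ge1$, average the $n_\eps$ records whose budget is at least $\eps$ and add $\Lap(1/(\eps n_\eps))$. The \emph{unique-threshold estimator} optimizes over $\eps$, and its risk is
\begin{equation}\label{eq:thr}
\thr:=\inf_{\eps>0,\ n_\eps\ge1}\left\{\frac1{4n_\eps}+\frac2{(\eps n_\eps)^2}\right\}.
\end{equation}

\subsection{Comparing the two estimators}

\begin{definition}[Small set]
A nonempty set $B\subseteq[n]$ with largest budget $\eps<\infty$ is \emph{small} if $|B|\le n_\eps$.
\end{definition}

Every level with a finite budget is small, because $n_j\le n_{\eps_j}$.

\begin{lemma}\label{lem:small}
If $B$ is small, then $R(w)\ge w(B)^2\,\thr$ for every $w\in[0,\infty)^n$.
\end{lemma}

\begin{proof}
Let $\eps$ be the largest budget in $B$. The sum $w(B)$ has at most $n_\eps$ terms, each at most $\eps\,\eta(w)$, so $w(B)\le\eps n_\eps\,\eta(w)$. By Cauchy--Schwarz, we also have $w(B)^2\le n_\eps\sum_i w_i^2$. Hence
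\[
R(w)=\frac14\sum_{i=1}^n w_i^2+2\eta(w)^2
\ \ge\ w(B)^2\left(\frac1{4n_\eps}+\frac2{(\eps n_\eps)^2}\right)
\ \ge\ w(B)^2\,\thr. \qedhere
\]
\end{proof}

\section{Limits of combining public and private data}\label{sec:public}

Suppose that $n_1$ records have a finite budget $\eps_1$ and that $n_2$ records are public. Thus $\eps_2=\infty$, and we read $w_i/\infty$ as $0$.

\begin{theorem}\label{thm:public}
With one private level and one public level, $\thr/\aff\le2$.
\end{theorem}

\begin{proof}
Take weights $w$ summing to one, and let $W$ be the weight of the private level. Let $u$ be $w$ with its public coordinates set to zero, so that $\eta(u)=\eta(w)$. Lemma~\ref{lem:small} and Cauchy--Schwarz give
\[
R(w)=R(u)+\frac14\sum_{i\text{ public}}w_i^2\ \ge\ W^2\,\thr+\frac{(1-W)^2}{4n_2}.
\]
Letting $\eps\to\infty$ in \eqref{eq:thr} shows that $1/(4n_2)\ge\thr$. So $R(w)\ge(W^2+(1-W)^2)\thr\ge\thr/2$.
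\end{proof}

\section{A warm-up: two finite budgets}\label{sec:two}

When both levels are private they share the noise term, so their contributions to the risk can no longer be added. We keep only the heavier level.

\begin{theorem}\label{thm:two}
If $m=2$, then $\thr/\aff\le4$.
\end{theorem}

\begin{proof}
If the weights $w$ sum to one, some level has weight at least $1/2$. Lemma~\ref{lem:small} gives $R(w)\ge\thr/4$.
\end{proof}

\section{Limits for arbitrary privacy budgets}\label{sec:general}

Number the agents so that $\eps^{(1)}\ge\dots\ge\eps^{(n)}$. Both bounds in this section use the \emph{dyadic blocks}
\[
B_k:=\{k,k+1,\dots,2k-1\}\cap[n],\qquad k=1,2,4,\dots,2^{\lfloor\log_2 n\rfloor},
\]
which partition $[n]$ into $1+\lfloor\log_2 n\rfloor$ sets.

We begin with the lower bound. The instance is the equal-revenue construction of \cite{CZ} with all budgets divided by $m$, which lets the budgets themselves serve as weights.

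\begin{theorem}\label{thm:lower}
For every $m\ge2$, there is an instance with $m$ levels and $n=2^m-1$ agents such that
\[
\frac{\thr}{\aff}\ \ge\ \frac{2m^2}{9}\ >\ \frac{m^2}{5}=\frac{(\log_2(n+1))^2}{5}.
\]
\end{theorem}

\begin{proof}
There are $m$ blocks, and $|B_k|=k$. Give each agent of $B_k$ the budget $1/(mk)$. The budgets sum to one, so $w=\veps$ is feasible in \eqref{eq:aff}. It has $\eta(w)=1$ and $\sum_i w_i^2\le1$, so $\aff\le9/4$. If $B_k$ is the last block retained by a threshold $\eps$, then $\eps\le1/(mk)$ and $n_\eps=2k-1$. Thus $\eps n_\eps<2/m$ for every threshold, and $\thr\ge m^2/2$.
\end{proof}

\paragraph{The matching upper bound}
We now prove the main theorem, which gives \eqref{eq:main} with the logarithm rounded down.

\begin{theorem}\label{thm:upper}
For every instance with $n$ agents and $m$ levels,
\[
\frac{\thr}{\aff}\ \le\ \min\bigl\{(1+\lfloor\log_2 n\rfloor)^2,\ m^2\bigr\}.
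\]
\end{theorem}

\begin{proof}
Suppose that $[n]$ is partitioned into $K$ small sets. For any weights $w$ summing to one, some part has weight at least $1/K$, so $R(w)\ge\thr/K^2$ by Lemma~\ref{lem:small}. Hence $\thr/\aff\le K^2$. The levels form such a partition with $K=m$. The dyadic blocks form one with $K=1+\lfloor\log_2 n\rfloor$, because the largest budget in $B_k$ is $\eps^{(k)}$ and $|B_k|\le k\le n_{\eps^{(k)}}$.
\end{proof}

\paragraph{The exact factor}
On the way to \eqref{eq:main}, the appendix of \cite{CZ} obtains the bound $\min\{m,H_n\}^2$, where $H_n=\sum_{i=1}^n1/i$. The next result recovers this refinement and sharpens it to an equality. None of the theorems above depends on it.

\begin{theorem}\label{thm:exact}
Fix the level sizes $n_1,\dots,n_m$, and let $\kappa:=\sum_{j=1}^m n_j/(n_j+\dots+n_m)$. Then $\kappa\le\min\{m,H_n\}$ and
\[
\sup_{0<\eps_1<\dots<\eps_m}\frac{\thr}{\aff}=\kappa^2 .
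\]
\end{theorem}

Appendix~\ref{app:exact} contains the proof. With one agent per level we get $\kappa=H_n$, and with $n_j=L^{m-j}$ and $L\to\infty$ we get $\kappa\to m$. So the best bound in terms of $n$ alone is $H_n^2$, and the best bound in terms of $m$ alone is $m^2$.

\section{Discussion}

The proofs use only the expressions \eqref{eq:aff} and \eqref{eq:thr}, so they apply to any noise model that leads to the same expressions. Zero-concentrated DP, which \cite{CZ} raises as a possible extension, is one example. Gaussian noise of variance $\sigma^2$ gives an agent of weight $w_i$ the privacy parameter $w_i^2/(2\sigma^2)$ \cite{BS}. Budgets $\rho^{(i)}$ thus lead to $\sigma^2=\max_i w_i^2/(2\rho^{(i)})$, which equals $2\eta(w)^2$ for $\eps^{(i)}=2\sqrt{\rho^{(i)}}$. All five theorems therefore hold for affine and threshold estimators with Gaussian noise calibrated in this way.

As in \cite{CZ}, the benchmark is the best unbiased affine estimator. We make no claim that the constants in Theorem~\ref{thm:exact} remain exact against arbitrary private estimators.

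\section{Conclusion}

The gain from personalized weights is at most the square of the number of small sets needed to partition the agents. Grouping the agents by level gives $m^2$, and grouping them by rank gives $(1+\lfloor\log_2 n\rfloor)^2$. This proves the theorem of Cyffers and Ziani directly from the definitions of the two risks.

\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Write $N_i:=n_{\eps^{(i)}}$. An agent $i$ of level $j$ has $N_i=n_j+\dots+n_m$, so $\kappa=\sum_{i=1}^n1/N_i$. With the budgets in decreasing order we have $N_i\ge i$, which gives $\kappa\le H_n$. Each of the $m$ terms defining $\kappa$ is at most one, which gives $\kappa\le m$.

\paragraph{Upper bound.}
We refine the harmonic-sum estimate of \cite{CZ}. In place of the clipping formula we use only the monotonicity of optimal weights. This property is known \cite[Claim 5]{CEGPZ}, and we include its proof.

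By compactness, some $w$ attains the infimum in \eqref{eq:aff}. Suppose that $\eps^{(\ell)}\ge\eps^{(i)}$ but $w_\ell<w_i$, and replace both weights by their average $a$. The sum of squares strictly decreases. The noise scale does not increase, since $a/\eps^{(\ell)}\le a/\eps^{(i)}<w_i/\eps^{(i)}$. This contradicts optimality.

So, for each $i$, at least $N_i$ agents have weight $w_i$ or more. Using the threshold $\eps^{(i)}$ in \eqref{eq:thr}, we get
\[
(N_iw_i)^2\,\thr\ \le\ \frac{N_iw_i^2}{4}+2\left(\frac{w_i}{\eps^{(i)}}\right)^2\ \le\ R(w)=\aff .
\]
Thus $w_i\le N_i^{-1}\sqrt{\aff/\thr}$. Summing over $i$ gives $\thr/\aff\le\kappa^2$.

\paragraph{Lower bound.}
For $\delta>0$, choose the increasing levels $\eps_j=\delta/(n_j+\dots+n_m)$, so that $\eps^{(i)}=\delta/N_i$. If $j$ is the lowest level retained by a threshold $\eps$, then $\eps n_\eps\le\eps_j(n_j+\dots+n_m)=\delta$. Hence $\thr\ge2/\delta^2$. The weights $w_i=1/(\kappa N_i)$ sum to one and have $\eta(w)=1/(\kappa\delta)$, so $\aff\le1/4+2/(\kappa\delta)^2$. Therefore
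\[
\frac{\thr}{\aff}\ \ge\ \frac{\kappa^2}{1+\kappa^2\delta^2/8},
\]
and the right-hand side tends to $\kappa^2$ as $\delta\to0$. \qed

\end{document}
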